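# IR-PRM+ in General-Sum Games: Unconditional Stability and the Tight Regret Exponent 1/8

Claude

*Autonomous unpublished manuscript*

## Abstract

IR-PRM+ is a parameter-free variant of predictive regret matching with constant regret in zero-sum self-play. Its analysis splits each change of strategy into two displacements. Sullins and Kash showed that growth of the regret-vector norm controls one of them on every utility sequence. The other is controlled through the game, by a zero-sum or weighted Minty inequality. We ask how stable the algorithm is when no such inequality is available, and what regret it then incurs.

We show that, under previous-utility prediction, the norm controls both displacements. Against arbitrary bounded utilities, the fourth powers of the strategy movements sum to $O(\log T)$, and the squared second differences of the strategies sum to $\widetilde O(T^{1/4})$. We also bound a learner's regret by the second differences of its utilities. Together these results give individual regret $O(T^{1/8}\log^{3/8}T)$ for unmodified IR-PRM+ in every finite general-sum game, and for IR-PCFR+ in every finite perfect-recall extensive-form game. The previous guarantee in this generality was $O(\sqrt T)$. The exponent is exact: in one fixed seven-player game, a player has regret $\Omega(T^{1/8})$ at all large horizons.

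## 1 Introduction

Regret matching is the usual local learner in counterfactual regret minimization (CFR) [24], in part because it has no step size. The same feature makes it hard to analyze. Fast rates for learning in games rest on stability: a small step size makes each player move slowly, which makes the other players' utilities predictable [21]. Predictive RM+ (PRM+) [9] can be unstable, and the first remedies reintroduced a step size together with restarts or projections [7].

Zhang et al. [23] proposed IR-PRM+, which needs no parameter and keeps the norm $\rho_t$ of its regret vector nondecreasing. They proved constant regret with extra-gradient prediction in zero-sum games and under a weighted Minty condition. Sullins and Kash [20] obtained the same guarantees when the prediction is the previous utility. They divide a learner's movement into a *prediction displacement* $x_t-\tilde x_t$ and a *post-update displacement* $\tilde x_{t+1}-x_t$, and bound the second by the relative growth of $\rho_t$.

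That bound holds for any utilities, whereas their bound on the prediction displacement needs a weighted sum of the players' regrets to be nonnegative. This asymmetry suggests a question about a single learner. *Does the regret-vector norm also control the prediction displacement, with no assumption on where the utilities come from?* The usual estimate, that a step has length $O(1/\rho_t)$, does not answer it. A learner whose norm stays small might still take large steps forever and so harm the other players.

Our main observation is that this cannot happen. With previous-utility prediction, the vector that IR-PRM+ plays is determined by its last two stored regret vectors. It extrapolates them linearly and then shifts back to the sphere of radius $\rho_t$. The shift acts as a quadratic drag. If $v_t$ is the latest change in the stored vector and $k$ is the number of actions, then

$$
\max_a v_{t+1}[a]\;\le\;\max_a v_t[a]-\frac{\|v_t\|_2^2}{2\sqrt k\,\rho_t}+\sqrt{\rho_{t+1}^2-\rho_t^2}.
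$$

Sustained movement therefore requires sustained growth of the norm.

We prove three single-learner bounds. Write $\Delta$ for the backward difference in time. For arbitrary bounded utilities,

$$
\sum_{t\le T}\|\Delta x_t\|_2^4=O(\log T),\qquad
\sum_{t\le T}\|\Delta^2x_t\|_2^2=\widetilde O(T^{1/4}),\qquad
\operatorname{Reg}(T)=O\Big(1+\Big(\sum_{t\le T}\|\Delta^2u_t\|_\infty^2\Big)^{1/2}\Big).
$$

The third says that predicting $u_{t-1}$ already earns the guarantee one would expect from predicting $2u_{t-1}-u_{t-2}$. In a game, utilities are smooth functions of strategies, so the three bounds combine into individual regret $\widetilde O(T^{1/8})$. This holds for any number of players and for the local learners of CFR.

Finally, we show that $1/8$ is the true exponent. We construct one game in which play cycles with period of order $t^{1/4}$. Once per cycle, a player's strategy hits the boundary of its simplex, and another player mispredicts the impact. That player's regret is $\Omega(T^{1/8})$. Hence the constant-regret theorem of [20] is false without its Minty hypothesis, even with game-dependent constants.

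## 2 Related Work

The closest work is that of Zhang et al. [23] and Sullins and Kash [20], whose one-step inequalities are our starting point. The latter list extensions beyond the zero-sum and weighted Minty settings as future work. Nguyen et al. [16] analyze alternating IR-PRM+, and Li and Huang [13] study its linear last-iterate convergence, both in zero-sum games. We know of no earlier bound below $O(\sqrt T)$ for IR-PRM+ in arbitrary games.

Other RM+ variants have general-sum guarantees. Farina et al. [7] obtain $O(T^{1/4})$ individual regret using restarts and a horizon-dependent step size. They obtain constant regret using a tuned implicit update that needs several game evaluations per round. Stable-predictive CFR [8] attains $O(T^{1/4})$ regret with tuned local learners. Our bound is below $T^{1/4}$ with one evaluation per round and no tuning.

For regularized learners, regret bounds in terms of first differences of utilities [4, 18] led to individual regret $O(T^{1/4})$ [21], $O(T^{1/6})$ for two players [3], and then polylogarithmic regret [6]. Constant regret is now known for several algorithms [1, 11, 12, 14, 19], and logarithmic regret for a specially designed scale-invariant one [22]. Those rates are faster than ours. Theorem 4 shows that IR-PRM+ cannot attain them.

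Several of our ideas have precedents. Higher differences of the utilities were used by Daskalakis et al. [6]. Ha and Luo [12, Lemma 4.7] bound the prediction error of an optimistic Hedge variant using second differences; the new difficulty in our Theorem 2 is clipping. Dagan et al. [5] base a lower bound for optimistic Hedge on the fact that optimism gains on slow oscillations and loses on fast ones. Anagnostides et al. [2] relate the two players' path lengths under fixed-step optimistic mirror descent. Viewing optimism as reflection of the iterates is familiar from Malitsky [15]. Theorem 1 is motivated by the Gagliardo–Nirenberg inequality $\|f'\|_4^2\lesssim\|f\|_\infty\|f''\|_2$ [17], and Theorem 2 uses the idea behind Glaeser's inequality [10]. We prove the discrete statements directly.

## 3 Preliminaries and IR-PRM+

A $k$-action learner plays $x_t$ in the simplex $\Delta_k$, observes $u_t\in\mathbb R^k$, and has regret

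$$
\operatorname{Reg}(T)=\max_a\sum_{t=1}^T\big(u_t[a]-\langle u_t,x_t\rangle\big).
$$

IR-PRM+ [23] stores a vector $\tilde r_t\ge0$. Put $\rho_t=\|\tilde r_t\|_2$ and $\tilde x_t=\tilde r_t/\|\tilde r_t\|_1$. Given a prediction $m_t$, it forms

$$
r_t=\tilde r_t+m_t-\gamma_t\mathbf 1,\qquad p_t=[r_t]_+,\qquad x_t=p_t/\|p_t\|_1,
$$

where $\gamma_t$ is the unique scalar for which $\|p_t\|_2=\rho_t$. It then updates

$$
g_t=u_t-m_t-\langle u_t-m_t,x_t\rangle\mathbf 1,\qquad \tilde r_{t+1}=[r_t+g_t]_+ .
$$

Equivalently,

$$
\tilde r_{t+1}=[\tilde r_t+u_t-c_t\mathbf 1]_+,\qquad c_t=\gamma_t+\langle u_t-m_t,x_t\rangle. \tag{1}
$$

We always use **previous-utility prediction**, $m_t=u_{t-1}$ for $t\ge2$.

Sections 4–6 allow any $\tilde r_1\ne0$ and any $m_1$. In games we take $m_1=0$ and one of the two initializations considered in [20]. The *unit-norm initialization* is $\tilde r_1=\mathbf 1/\sqrt k$. The *zero initialization* is $\tilde r_1=0$; while $\tilde r_t=0$, the learner plays uniformly and applies (1) with $m_t=0$ and $\gamma_t=0$.

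**Notation.** For a sequence $z_t$, let $\Delta z_t=z_t-z_{t-1}$ and $\Delta^2z_t=z_t-2z_{t-1}+z_{t-2}$. The symbol $\lesssim$ hides a factor bounded by a polynomial in $k$. As in [20], $\mathcal O_T(\cdot)$ hides any factor independent of $T$.

## 4 Starting from the One-Step Inequalities

We work with the unnormalized versions of the two displacements:

$$
d_t=p_t-\tilde r_t,\qquad h_t=\tilde r_{t+1}-p_t,\qquad v_{t+1}=\tilde r_{t+1}-\tilde r_t=d_t+h_t .
$$

Let $\sigma_t=\rho_{t+1}^2-\rho_t^2$, and let $S_t$ be the union of the supports of $p_t$ and $\tilde r_{t+1}$.

**Fact 1 (One-step inequalities, after [20, 23]).** *For every $t$ and $T$,*

$$
\|h_t\|_2^2\le\sigma_t\le\sum_{a\in S_t}g_t[a]^2, \tag{2}
$$

$$
\langle m_t,\tilde x_t\rangle\le\gamma_t\le\langle m_t,x_t\rangle, \tag{3}
$$

$$
\operatorname{Reg}(T)\le\rho_{T+1}-H_T,\qquad H_T:=\sum_{t=1}^T\frac{\|d_t\|_2^2}{2\sqrt k\,\rho_t}. \tag{4}
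$$

*If $p_t$ and $\tilde r_{t+1}$ are strictly positive, then $\sigma_t=\|g_t\|_2^2$.*

These inequalities are essentially contained in the cited proofs. We need the restriction to $S_t$ in (2), so Appendix A gives a short derivation.

## 5 Single-Learner Stability Bounds

In this section the utilities are arbitrary and need not be bounded. The first step is to eliminate them from the prediction step.

**Lemma 1 (Prediction is extrapolation with drag).** *For every $t\ge2$ there is a scalar $\delta_t$ such that*

$$
p_t=[\tilde r_t+v_t-\delta_t\mathbf 1]_+,\qquad
\frac{\|v_t\|_2^2}{2\sqrt k\,\rho_t}\le\delta_t\le\min\Big\{\max_av_t[a],\ \frac{\sigma_{t-1}/2+\|v_t\|_2^2}{\rho_t}\Big\}. \tag{5}
$$

*Moreover, $\operatorname{supp}p_t\subseteq\operatorname{supp}\tilde r_t$.*

*Proof.* Set $w=u_{t-1}-c_{t-1}\mathbf 1$ and $\delta_t=\gamma_t-c_{t-1}$, so that $p_t=[\tilde r_t+w-\delta_t\mathbf 1]_+$. By (1), $w=v_t$ on the support of $\tilde r_t$, and $w\le v_t\le0$ off it. By Cauchy–Schwarz,

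$$
\rho_t^2\ge\langle\tilde r_t,p_t\rangle\ge\rho_t^2+\langle\tilde r_t,v_t\rangle-\delta_t\|\tilde r_t\|_1 .
$$

Since $2\langle\tilde r_t,v_t\rangle=\sigma_{t-1}+\|v_t\|_2^2$ and $\|\tilde r_t\|_1\le\sqrt k\rho_t$, the lower bound on $\delta_t$ follows. In particular $\delta_t\ge0$. Thus both $p_t$ and $[\tilde r_t+v_t-\delta_t\mathbf 1]_+$ vanish off the support of $\tilde r_t$, and they agree on it.

Because $\|p_t\|_2=\|\tilde r_t\|_2$, we have $\langle p_t,d_t\rangle=\|d_t\|_2^2/2$. On the support of $p_t$, $d_t=v_t-\delta_t\mathbf 1$. Therefore

$$
\delta_t\|p_t\|_1=\langle p_t,v_t\rangle-\tfrac12\|d_t\|_2^2 .
$$

The right side is at most $\|p_t\|_1\max_av_t[a]$. It also equals $\langle\tilde r_t,v_t\rangle+\langle d_t,v_t\rangle-\|d_t\|_2^2/2$, which is at most $\sigma_{t-1}/2+\|v_t\|_2^2$. Finally, $\|p_t\|_1\ge\rho_t$. ∎

Lemma 1 gives an equation of motion for the stored vector:

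$$
v_{t+1}=v_t-\delta_t\mathbf 1+n_t+h_t,\qquad n_t:=d_t-v_t+\delta_t\mathbf 1\ge0 . \tag{6}
$$

The vector $n_t$ is the amount clipped in (5), so it records impacts with the boundary. The forcing term $h_t$ is the displacement controlled by Sullins and Kash. We now show that it controls the other terms. Define

$$
\varepsilon_t=\frac{\sqrt{\sigma_t}}{\rho_{t+1}}\in[0,1],\qquad \Lambda=1+\log\frac{\rho_{T+1}}{\rho_1}.
$$

By (2) and the inequality $1-z\le-\log z$,

$$
\|h_t\|_2\le\varepsilon_t\rho_{t+1},\qquad\sum_{t=1}^T\varepsilon_t^2\le2\Lambda. \tag{7}
$$

**Lemma 2 (Velocity and acceleration of the regret vector).**

$$
\sum_{t=2}^{T+1}\frac{\|v_t\|_2^4}{\rho_t^4}\lesssim\Lambda,\qquad
\sum_{t=2}^{T}\frac{\|v_{t+1}-v_t\|_2^2}{\rho_{t+1}^2}\lesssim\Lambda+T^{1/4}\Lambda^{3/4}.
$$

*Proof.* For $t\ge2$, put $\hat\delta_t=\delta_t/\rho_t$, $\hat n_t=n_t/\rho_t$, and

$$
M_t=\frac{\max_av_t[a]}{\rho_t},\qquad W_t[a]=\frac{[-v_t[a]]_+}{\rho_t},\qquad\omega_t=M_t+\max_aW_t[a].
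$$

The coordinates of $\tilde r_t$ and $\tilde r_{t-1}$ lie in $[0,\rho_t]$, and $M_t\ge0$ by (5). Hence $M_t,W_t[a]\in[0,1]$ and $\|v_t\|_\infty/\rho_t\le\omega_t\le2\|v_t\|_\infty/\rho_t$. Thus (5) gives

$$
\frac{\omega_t^2}{8\sqrt k}\le\hat\delta_t\le\min\{M_t,\ \varepsilon_{t-1}^2+k\omega_t^2\}. \tag{8}
$$

We have $d_t[a]=\max\{v_t[a]-\delta_t,-\tilde r_t[a]\}\le\rho_t(M_t-\hat\delta_t)$, and this upper bound is nonnegative. We also have

$$
[-d_t[a]]_+\le[-v_t[a]]_++\delta_t-n_t[a].
$$

This is immediate when $n_t[a]=0$. Otherwise $d_t[a]=-\tilde r_t[a]\le0$, and the left side equals $-v_t[a]+\delta_t-n_t[a]$. Using $v_{t+1}=d_t+h_t$, (7), and $\rho_{t+1}\ge\rho_t$, we obtain

$$
M_{t+1}\le M_t-\hat\delta_t+\varepsilon_t,\qquad
W_{t+1}[a]+\hat n_t[a]\le W_t[a]+\hat\delta_t+\varepsilon_t. \tag{9}
$$

The drag cancels when these are added, so $\omega_{t+1}\le\omega_t+2\varepsilon_t$.

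Consider the potential $\Phi_t=M_t\omega_t^2\in[0,4]$. Since $M_t\le\omega_t$ and $\varepsilon_t\le1$,

$$
\begin{aligned}
\Phi_{t+1}&\le(M_t-\hat\delta_t+\varepsilon_t)(\omega_t+2\varepsilon_t)^2\\
&\le\Phi_t-\hat\delta_t\omega_t^2+\varepsilon_t\omega_t^2+4\varepsilon_t(\omega_t+\varepsilon_t)^2\\
&\le\Phi_t-\frac{\omega_t^4}{8\sqrt k}+9\varepsilon_t\omega_t^2+8\varepsilon_t^2\\
&\le\Phi_t-\frac{\omega_t^4}{16\sqrt k}+332\sqrt k\,\varepsilon_t^2 .
\end{aligned}
$$

The last step is the AM–GM inequality. Summing over $2\le t\le T$ and using $\omega_{T+1}\le2$ gives $\sum_{t=2}^{T+1}\omega_t^4\lesssim\Lambda$, which is the first claim.

For the second, let $\alpha_t=\hat\delta_t+\varepsilon_t$. By (7), (8), and the first claim, $\sum_{t=2}^T\alpha_t^2\lesssim\Lambda$. Squaring the second inequality in (9) gives

$$
\hat n_t[a]^2\le W_t[a]^2-W_{t+1}[a]^2+2\omega_t\alpha_t+\alpha_t^2 .
$$

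The first two terms telescope. By Hölder's inequality,

$$
\sum_{t=2}^T\omega_t\alpha_t\le T^{1/4}\Big(\sum_{t=2}^T\omega_t^4\Big)^{1/4}\Big(\sum_{t=2}^T\alpha_t^2\Big)^{1/2}\lesssim T^{1/4}\Lambda^{3/4}.
$$

Hence $\sum_{t=2}^T\|\hat n_t\|_2^2\lesssim\Lambda+T^{1/4}\Lambda^{3/4}$. By (6), $\|v_{t+1}-v_t\|_2/\rho_{t+1}\le\|\hat n_t\|_2+\sqrt k\,\alpha_t$, and the claim follows. ∎

**Theorem 1 (Unconditional stability).** *For every utility sequence,*

$$
\sum_{t=2}^T\|\Delta x_t\|_2^4\lesssim\Lambda,\qquad\sum_{t=3}^T\|\Delta^2x_t\|_2^2\lesssim T^{1/4}\Lambda^{3/4}.
$$

*Proof.* For nonzero $z,z'\ge0$,

$$
\frac{z'}{\|z'\|_1}-\frac z{\|z\|_1}=\frac{Q(z)(z'-z)}{\|z'\|_1},\qquad Q(z)=I-\frac{z\mathbf 1^\top}{\|z\|_1},\qquad\|Q(z)\|_2\le1+\sqrt k. \tag{10}
$$

This gives $\|\tilde x_{t+1}-x_t\|_2\lesssim\varepsilon_t$, which is the post-update displacement bound of [20]. It also gives $\|\Delta\tilde x_t\|_2\lesssim\omega_t$. Hence $\|\Delta x_t\|_2\lesssim\omega_{t+1}+\varepsilon_t+\varepsilon_{t-1}$, and the first claim follows from (7) and Lemma 2.

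Let $Z_t=\|\tilde r_t\|_1$. Applying (10) with $z=\tilde r_t$ and $z'=\tilde r_{t\pm1}$ yields

$$
Z_{t+1}\Delta^2\tilde x_{t+1}=Q(\tilde r_t)(v_{t+1}-v_t)-(Z_{t+1}-Z_{t-1})\Delta\tilde x_t .
$$

Here $Z_{t+1}\ge\rho_{t+1}$ and $|Z_{t+1}-Z_{t-1}|\le k\rho_{t+1}(\omega_t+\omega_{t+1})$. Therefore

$$
\|\Delta^2x_t\|_2\lesssim\frac{\|v_{t+1}-v_t\|_2}{\rho_{t+1}}+\omega_t^2+\omega_{t+1}^2+\varepsilon_t+\varepsilon_{t-1}+\varepsilon_{t-2}.
$$

By (7) and Lemma 2, the sum of squares is $\lesssim\Lambda+T^{1/4}\Lambda^{3/4}$. This proves the second claim when $\Lambda\le T$. When $\Lambda>T$, use $\|\Delta^2x_t\|_2^2\le8$. ∎

For bounded utilities, (2) gives $\rho_{T+1}=\mathcal O_T(\sqrt T)$, so $\Lambda=\mathcal O_T(\log T)$.

## 6 Single-Learner Regret from Second Differences

Inequalities (2) and (4) bound regret by first differences of the utilities. To pass to second differences we use the negative term $H_T$. A prediction error that persists for many rounds forces the learner to move, and the movement contributes more to $H_T$ than the error contributes to $\rho_{T+1}$.

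**Theorem 2 (Second-difference regret bound).** *Suppose $\|m_1\|_\infty\le B$ and $\|u_t\|_\infty\le B$ for all $t$. Let $V_T=\sum_{t=3}^T\|\Delta^2u_t\|_\infty^2$. Then*

$$
\operatorname{Reg}(T)\lesssim\rho_1+B+\sqrt{V_T}.
$$

*Proof.* By (1) and (3), $|c_t|\le3B$. Hence $\|v_{t+1}\|_\infty\le4B$ and $\rho_{t+1}-\rho_t\le4\sqrt kB$. Let $L$ be the least positive integer with $512k^{3/2}(2L+3)/L^2\le1/2$, and define the threshold

$$
\Theta=\rho_1+\sqrt{V_T}+8\sqrt k(L+1)B .
$$

If $\rho_{T+1}<\Theta$, then (4) finishes the proof. Otherwise let $\tau$ be the first index with $\rho_\tau\ge\Theta$, and note that $\rho_\tau\le2\Theta$. Call $t$ *inner* if $\tau+L+2\le t\le T-L$. At most $2L+2$ rounds in $[\tau,T]$ are not inner, and together they increase the norm by at most $\Theta$. Thus

$$
\rho_{T+1}\le3\Theta+\sum_{t\text{ inner}}(\rho_{t+1}-\rho_t). \tag{11}
$$

Fix an inner round $t$ and let $a_0$ index a largest coordinate of $\tilde r_t$. For $|s-t|\le L+1$,

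$$
\tilde r_s[a_0]\ge\rho_t/\sqrt k-4B(L+1)>0,\qquad\rho_s\le2\rho_t .
$$

Put $\bar v_t=\max_{|s-t|\le L+1}\|v_s\|_2$ and $Y_t=\sum_{|s-t|\le L}\|\Delta^2u_s\|_\infty$.

Fix $a\in S_t$, and let $\phi_s=u_s[a]-u_s[a_0]$ and $\theta_a=\Delta\phi_t$. By (1), every action $b$ satisfies $u_s[b]-c_s\le v_{s+1}[b]$, with equality if $\tilde r_{s+1}[b]>0$. Equality holds for $a_0$ throughout the window, so

$$
\phi_s\le2\bar v_t\qquad(t-L-1\le s\le t+L).
$$

By Lemma 1, $a$ lies in the support of $\tilde r_t$ or of $\tilde r_{t+1}$. So equality holds for $a$ at some $s_0\in\{t-1,t\}$, which gives $\phi_{s_0}\ge-2\bar v_t$.

Every increment $\Delta\phi_s$ with $|s-t|\le L$ is within $2Y_t$ of $\theta_a$. Move $L$ rounds from $s_0$, forward if $\theta_a\ge0$ and backward otherwise. Then $\phi$ rises by at least $L(|\theta_a|-2Y_t)$ and by at most $4\bar v_t$. Consequently

$$
|\theta_a|\le4\bar v_t/L+2Y_t\qquad(a\in S_t).
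$$

The support of $x_t$ is contained in $S_t$, and $g_t[a]=\theta_a-\sum_bx_t[b]\theta_b$. Hence (2) gives

$$
\sigma_t\le\frac{128k}{L^2}\sum_{|s-t|\le L+1}\|v_s\|_2^2+32k(2L+1)\sum_{|s-t|\le L}\|\Delta^2u_s\|_\infty^2 .
$$

Now use $\rho_{t+1}-\rho_t\le\sigma_t/(2\rho_t)$, together with $2\rho_t\ge\rho_s$ and $\rho_t\ge\Theta$. Summing over inner rounds,

$$
\sum_{t\text{ inner}}(\rho_{t+1}-\rho_t)\le\frac{128k(2L+3)}{L^2}\sum_{s=1}^{T}\frac{\|v_{s+1}\|_2^2}{\rho_{s+1}}+16k(2L+1)^2\frac{V_T}{\Theta}. \tag{12}
$$

By (2), $\|v_{s+1}\|_2^2\le2\|d_s\|_2^2+2\sigma_s$. Also $\sigma_s/\rho_{s+1}\le2(\rho_{s+1}-\rho_s)$. The sum on the right of (12) is therefore at most $4\sqrt k(H_T+\rho_{T+1})$. By (11), the choice of $L$, and $V_T\le\Theta^2$,

$$
\rho_{T+1}\le\big(3+16k(2L+1)^2\big)\Theta+\tfrac12(H_T+\rho_{T+1}).
$$

Thus $\rho_{T+1}-H_T\lesssim\Theta$, and (4) completes the proof. ∎

## 7 General-Sum Games

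### 7.1 IR-PRM+ on a product of simplices

Let $\mathcal X=\prod_{i=1}^N\Delta_{k_i}$, with one IR-PRM+ learner on each factor. Under simultaneous updates, learner $i$ observes $u_{i,t}=F_i(x_t)$, where $x_t\in\mathcal X$ is the joint profile. Call $F$ *smooth* if there are constants $B,L_1,L_2$ such that, on $\mathcal X$, each $F_i$ satisfies $\|F_i\|_\infty\le B$ and has an $L_2$-Lipschitz Jacobian of norm at most $L_1$.

**Theorem 3 (Regret without a Minty condition).** *Suppose $F$ is smooth. Under either initialization, every learner satisfies*

$$
\operatorname{Reg}_i(T)\le C\,T^{1/8}\log^{3/8}T\qquad(T\ge2),
$$

*where $C$ is independent of $T$. Under the unit-norm initialization, $C$ depends only on $N$, the $k_i$, $B$, $L_1$, and $L_2$.*

*Proof.* Consider first the unit-norm initialization. Taylor expansion at $x_{t-1}$ gives

$$
\|\Delta^2u_{i,t}\|_2\le L_1\|\Delta^2x_t\|_2+\tfrac12L_2\big(\|\Delta x_t\|_2^2+\|\Delta x_{t-1}\|_2^2\big).
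$$

Square, sum over $t$, and apply both parts of Theorem 1 to each learner. This gives $\sum_{t\le T}\|\Delta^2u_{i,t}\|_2^2=\mathcal O_T(T^{1/4}\log^{3/4}T)$, with a constant depending only on the listed quantities. Theorem 2 then gives the result.

Under zero initialization, a learner whose stored vector is always zero never moves and never has positive instantaneous regret. For each other learner, apply Theorems 1 and 2 from its first round of positive norm. The finitely many earlier rounds contribute a constant. ∎

**Remark (Alternation and delays).** The stability bounds do not depend on the update schedule. The same proof applies if learner $i$ observes $F_i(x_{1,t+\tau_{i1}},\dots,x_{N,t+\tau_{iN}})$ for fixed integer offsets $\tau_{ij}$, with $x_{j,t}=x_{j,1}$ for $t\le0$. This covers alternating updates and fixed delays. Each learner's regret is then measured against the utilities that it observes.

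### 7.2 Normal-form games and IR-PCFR+

IR-PCFR+ places an IR-PRM+ learner at each information set and gives it the counterfactual utilities there [20, 23].

**Corollary 1 (Individual regret in all finite games).** *Under simultaneous updates, every player has external regret $\mathcal O_T(T^{1/8}\log^{3/8}T)$ when all players use IR-PRM+ in a finite normal-form game, or IR-PCFR+ in a finite perfect-recall extensive-form game. Consequently, the average distribution of play is an $\mathcal O_T(T^{-7/8}\log^{3/8}T)$-approximate coarse correlated equilibrium.*

*Proof.* Expected utilities and counterfactual utilities are polynomials in the local strategies, so Theorem 3 applies. In an extensive-form game, a player's external regret is at most the sum of the positive parts of its local regrets [24, Theorem 3]. Under the average distribution of play, a player's largest gain from a fixed deviation equals its regret divided by $T$. ∎

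## 8 A Matching Lower Bound

**Theorem 4 (The exponent 1/8 is attained).** *There are a seven-player normal-form game with at most 30 actions per player and a constant $c>0$ with the following property. Under simultaneous IR-PRM+ with previous-utility prediction, from either initialization, one player has*

$$
\operatorname{Reg}(T)\ge c\,T^{1/8}\qquad\text{for all sufficiently large }T.
$$

**Proof idea.** A *starter* affects only the first two rounds and puts the other players in suitable states. Four identical *rotors* then move around a circle. Their angular speed $\eta$ is of order $1/\rho$, and $\rho^2$ grows by order $\eta^2$ per round, so $\eta\asymp t^{-1/4}$.

In each revolution, a sixth player, the *comb*, leaves a vertex of its simplex and returns to it. The probabilities of its actions $1,\dots,29$ form an arithmetic progression, except during the few rounds in which they reach zero. Their second differences across actions therefore produce a short pulse of height of order $\eta$.

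The last player, the *observer*, receives this pulse as a positive utility followed immediately by a negative one. It reacts one round late, and loses order $\eta^2$ divided by its own norm. The sum of $\eta^2$ over revolutions is of order $T^{1/4}$, so the observer's norm is $\mathcal O_T(T^{1/8})$ and its regret is $\Omega(T^{1/8})$. The full proof is in Appendix B.

The same game shows that Theorem 1 is sharp. The rotors have $\sum_{t\le T}\|\Delta x_t\|_2^4\asymp\log T$. The power $T^{1/4}$ in the second bound cannot be lowered, since the proof of Theorem 3 would then contradict Theorem 4.

## 9 Conclusion and Future Work

With previous-utility prediction, the regret-vector norm of IR-PRM+ controls the learner's entire movement, whatever its utilities. This determines the worst-case growth of its regret in a fixed general-sum game: it is $T^{1/8}$, up to a factor $\log^{3/8}T$. We do not know whether that factor is needed. Our lower bound uses seven players and simultaneous updates, so the exact exponents for two players and for alternating updates remain open.

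## Appendix A. Proof of Fact 1

Since $\langle g_t,p_t\rangle=0$, we have $\langle\tilde r_{t+1},p_t\rangle\ge\langle r_t+g_t,p_t\rangle=\rho_t^2$. Expanding $\|\tilde r_{t+1}-p_t\|_2^2$ gives the first inequality in (2).

Let $g'$ equal $g_t$ on $S_t$ and zero elsewhere. Then $0\le\tilde r_{t+1}\le[p_t+g']_+$ and $\langle g',p_t\rangle=0$, so $\rho_{t+1}^2\le\rho_t^2+\|g'\|_2^2$. If $p_t$ and $\tilde r_{t+1}$ are strictly positive, then $\tilde r_{t+1}=p_t+g_t$ and equality holds.

The left inequality in (3) follows from $\rho_t^2\ge\langle\tilde r_t,p_t\rangle\ge\langle\tilde r_t,r_t\rangle=\rho_t^2+\langle\tilde r_t,m_t-\gamma_t\mathbf 1\rangle$. The right one follows from

$$
\langle u_t,x_t\rangle-c_t=\langle m_t,x_t\rangle-\gamma_t=\frac{\langle p_t-\tilde r_t,p_t\rangle}{\|p_t\|_1}=\frac{\|d_t\|_2^2}{2\|p_t\|_1}.
$$

By (1), $u_t[a]-c_t\le v_{t+1}[a]$. Subtract the last display, use $\|p_t\|_1\le\sqrt k\rho_t$, and sum over $t$ to obtain (4). ∎

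## Appendix B. Proof of Theorem 4

The game has a large parameter $K$, which is fixed at the end and does not depend on $T$. In this appendix, $O(\cdot)$ and $\asymp$ hide constants independent of both $K$ and the round. The symbol $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, **uniformly over rounds**. We write $\mathbf e_a$ for the $a$th basis vector.

The proof of Lemma 1 remains valid when $\tilde r_{t-1}=0\ne\tilde r_t$. Its support inclusion has the following consequence for a learner whose action $0$ always has utility zero. For $t\ge2$ and $\rho_t>0$,

$$
\tilde r_t=\rho_t\mathbf e_0\quad\Longrightarrow\quad x_t=\mathbf e_0,\quad\gamma_t=c_t=0,\quad\tilde r_{t+1}=\rho_t\mathbf e_0+[u_t]_+ . \tag{B.1}
$$

### B.1 The game

To define a normal-form game, it suffices to give each player a utility vector that is affine in each other player's mixed strategy.

**Starter.** This player has three actions and constant utility $K(5,4,0)$. From its strategy $x$, define

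$$
\iota=3x[3],\qquad\iota'=\frac{x[2]-x[3]}{1/2-1/\sqrt6}.
$$

**Rotors.** Each of the four rotors has four actions. Fix an orthonormal basis $E_1,E_2,E_3$ of $\mathbf 1^\perp\subset\mathbb R^4$ with $E_1=(0,1,-1,0)/\sqrt2$. For $z\in\mathbb C$ and $y\in\mathbb R$, let

$$
E(z,y)=(\operatorname{Re}z)E_1+(\operatorname{Im}z)E_2+yE_3 .
$$

Write a rotor's strategy as $\frac14\mathbf 1+E(\xi,\zeta)$. Let $\beta=1/100$ and $q=E(-\beta,\beta)$. If the other three rotors have coordinates $\xi',\xi'',\xi'''$, the rotor's utility is

$$
E\big((\mathrm i+R^2-\xi''\overline{\xi'''})\,\xi',\,0\big)+\tfrac43K\iota\,\mathbf e_1+K\iota'(q-\mathbf e_1).
$$

The constant $R\in(0,1]$ is fixed in Section B.2. By induction, all four rotors follow the same trajectory. The first term in round $t$ is thus $E(f_t,0)$, where $f_t=(\mathrm i+R^2-|\xi_t|^2)\xi_t$.

**Comb.** Define two affine functions of a rotor's strategy,

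$$
\varphi=\frac{\operatorname{Re}\xi}R-\frac12,\qquad\eta=\frac\zeta{\beta K}.
$$

The comb has an action $0$ with utility zero, and *teeth* $j=1,\dots,29$ with utilities

$$
u[j]=\varphi+j\mu\eta\varphi^2-30K\iota .
$$

The three factors in $\eta\varphi^2$ are read from three different rotors.

To define $\mu$, let $\Gamma(\vartheta)=\int_{-\pi/3}^\vartheta(\cos s-\frac12)\,ds$. On $[-\pi/3,\pi]$, this function increases to $\Gamma(\pi/3)=\sqrt3-\pi/3<0.7$ and then strictly decreases to $\Gamma(\pi)<0$. Let $\vartheta^*$ be its zero in $(\pi/3,\pi)$. Choose $\mu>0$ so that

$$
D^*:=\mu\int_{-\pi/3}^{\vartheta^*}(\cos s-\tfrac12)^2\,ds\quad\text{satisfies}\quad 6D^*=\tfrac12-\cos\vartheta^*. \tag{B.2}
$$

**Observer.** Set $\psi(j)=1$ for $j\in\{2,\dots,5\}\cup\{17,\dots,20\}$, set $\psi(j)=-2$ for the other $j\in\{2,\dots,28\}$, and set $\psi(j)=0$ at all other integers. Extend $\psi$ to $\mathbb R$ by linear interpolation. The observer has an action $0$ with utility zero, and an action $1$ with utility $b-2K\iota$. Here

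$$
b=\sum_{j=2}^{28}\psi(j)\big(x[j-1]-2x[j]+x[j+1]\big),
$$

and $x$ is the comb's strategy.

### B.2 The first three rounds

All players are uniform in round 1. The starter then stores $(2K+O(1),K+O(1),0)$, and its prediction errors vanish from round 2 on. In round 2, the first two entries of $r_2$ differ by $2K$ and the norm is $\sqrt5K+O(1)$. Hence $x_2[3]=0$ and $x_2[2]=1/2-1/\sqrt6+o(1)$. In round 3 the difference is $3K$, which exceeds the norm, so the starter plays action 1 from then on. Thus $\iota_1=1$, $\iota'_2=1+o(1)$, and all other values of $\iota$ and $\iota'$ are exactly zero.

After round 1, the comb stores $(29K+O(1))\mathbf e_0$ and the observer stores $(K+O(1))\mathbf e_0$.

A rotor stores $\tilde r_2=(K+O(1))\mathbf e_1$. It plays $\mathbf e_1$ in round 2, so $c_2=u_2[1]$. Since $u_2/K\to q-\mathbf e_1$, equation (1) gives

$$
\tilde r_3/K\to q+(1-q[1])\mathbf 1 .
$$

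Because $q[2]<q[3]$, we have $r_3[2]<r_3[3]$ for large $K$. Hence $\operatorname{Re}\xi_t\le0$ and $\varphi_t<0$ for $t\le3$.

The prediction step is continuous and homogeneous, so $\gamma_3/K$ and $x_3$ converge as $K\to\infty$. Since $u_3=O(1)$, the ratio $c_3/K$ converges too. Thus $\tilde r_4/K\to[q+\lambda\mathbf 1]_+$ for a constant $\lambda$ that depends on neither $R$ nor the initialization. Monotonicity of the norm gives $\lambda\ge1-q[1]\ge0.98$, so the limit is $q+\lambda\mathbf 1$. For large $K$, both $\rho_3$ and $\|g_3\|_2$ are at most $2.1K$, so $\rho_4\le3K$. We fix

$$
R=\frac{\beta}{4\lambda}<0.003 .
$$

### B.3 The rotors

**Lemma 3 (Rotation).** *There are angles $\vartheta_t$ and a nondecreasing sequence $\bar\rho_t$ such that, for $t\ge6$,*

$$
\vartheta_{t+1}-\vartheta_t=(1+o(1))\eta_t,\qquad\varphi_t=\cos\vartheta_t-\tfrac12+o(1),\qquad\Delta\varphi_t=\eta_t(-\sin\vartheta_t+o(1)), \tag{B.3}
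$$

$$
\bar\rho_t\eta_t=\tfrac12\sqrt{1+4R^2}+o(1),\qquad\tfrac12R^2\eta_t^2\le\bar\rho_{t+1}^2-\bar\rho_t^2\le3R^2\eta_t^2. \tag{B.4}
$$

*Moreover, $\vartheta_6=-\pi+o(1)$, $K\le\bar\rho_6\le4K$, and $\varphi_t<0$ for $t\le6$.*

*Proof.* For $t\ge4$, let $E(z_t,y_t)$ be the projection of $\tilde r_t$ onto $\mathbf 1^\perp$. Put $y=y_4=(1+o(1))\beta K$ and

$$
\bar\rho_t=\sqrt{\rho_t^2-y^2},\qquad w_t=\frac{z_t}{\bar\rho_t},\qquad G(w)=\frac w{2\sqrt{1-|w|^2}} .
$$

Section B.2 gives $K\le\bar\rho_4\le3K$ and $G(w_4)=-R+o(1)$.

Suppose that $y_t=y$ and $R/2\le|G(w_t)|\le2R$. Consider the vector

$$
\tfrac14P_t\mathbf 1+E(z_t+f_{t-1},y),\qquad P_t=2\sqrt{\bar\rho_t^2-|z_t+f_{t-1}|^2}.
$$

It has norm $\rho_t$, its coordinates are at least $\bar\rho_t/4$, and it differs from $\tilde r_t+m_t$ by a multiple of $\mathbf 1$. It therefore equals $p_t$. Since $g_t=O(1)$, the vector $\tilde r_{t+1}$ is also strictly positive. It follows that $y_{t+1}=y$, $z_{t+1}=z_t+f_t$, and

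$$
\xi_t=G(w_t+f_{t-1}/\bar\rho_t),\qquad\eta_t=\frac{1+o(1)}{P_t},\qquad|\Delta f_t|^2\le\bar\rho_{t+1}^2-\bar\rho_t^2\le2|\Delta f_t|^2. \tag{B.5}
$$

The last estimate uses $\sigma_t=\|g_t\|_2^2=|\Delta f_t|^2+4(\operatorname{Re}(\overline{\xi_t}\Delta f_t))^2$. In particular $\bar\rho_{t+1}/\bar\rho_t=1+O(\bar\rho_t^{-2})$, and so

$$
w_{t+1}=w_t\Big(1+\frac{\mathrm i+R^2-|G(w_t)|^2}{P_t}\Big)+O(\bar\rho_t^{-2}). \tag{B.6}
$$

Fix $\epsilon\in(0,R/2)$. For large $K$, the condition $\big||G(w_t)|-R\big|\le\epsilon$ is preserved by (B.6). Indeed, if the deviation is at most $\epsilon/2$, a step of size $O(1/K)$ cannot violate it. If the deviation is larger, the radial drift points toward $|G|=R$ and is at least a constant times $\epsilon/\bar\rho_t$, which dominates the error term. By induction, (B.5) and (B.6) hold for all $t\ge4$. Since $\epsilon$ was arbitrary, $|G(w_t)|=R+o(1)$.

Let $\vartheta_t$ be the argument of $w_t$, lifted to $\mathbb R$ starting near $-\pi$. Equations (B.5) and (B.6) give the first two statements of (B.3), the first statement of (B.4), and the claims about rounds up to 6.

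They also give $\Delta\xi_t=O(\eta_t)$, and hence $\Delta f_t=O(\eta_t)$, for $t\ge5$. For $t\ge6$, the argument of $G$ in (B.5) therefore changes by $\eta_tw_t(\mathrm i+o(1))$ between rounds $t-1$ and $t$. Both $G$ and the map $\xi\mapsto f$ are smooth and commute with rotations. Thus $\Delta\xi_t=\eta_t(\mathrm iRe^{\mathrm i\vartheta_t}+o(1))$ and $|\Delta f_t|=(R+o(1))\eta_t$. The remaining statements follow. ∎

By (B.4), $\bar\rho_{t+1}^4-\bar\rho_t^4\asymp1$. Hence

$$
\eta_t\asymp(K^4+t)^{-1/4}, \tag{B.7}
$$

and $\vartheta_t\to\infty$. Divide the rounds $t\ge6$ into *revolutions*, starting a new one whenever $\vartheta_t$ passes one of $\pi,3\pi,5\pi,\dots$. Within a revolution, let $\eta$ and $\bar\rho$ denote the values in its first round. By (B.3) and (B.4), $\bar\rho_t^2$ grows by at most $19R^2\eta$ during the revolution. Thus $\eta_t=(1+o(1))\eta$ throughout it, its length is $(2\pi+o(1))/\eta$, and $\bar\rho_t^2$ grows by at least $R^2\eta$.

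### B.4 The comb

**Lemma 4 (One pulse per revolution).** *Each revolution contains a window of seven consecutive rounds in which the comb plays*

$$
x_t[j]=\kappa_t[j-\ell_t]_+\qquad(1\le j\le29).
$$

*Here $\kappa_t=(1+o(1))\kappa$ for a number $\kappa\asymp\eta$. The quantity $\ell_t$ starts below $1$, ends above $29$, and increases by $6+o(1)$ per round. Outside these windows, $x_t[j]$ is affine in $j\in\{1,\dots,29\}$.*

*Proof.* We show by induction that each revolution begins with stored vector $\varrho\,\mathbf e_0$, where $\varrho\ge2\bar\rho$. By (B.4), this implies $\varrho\ge1/\eta$. For $t\ge2$, every tooth has utility $(1+o(1))\varphi_t$. So the claim holds for the first revolution, by Section B.2, (B.1), and Lemma 3.

*Departure.* By (B.3), $\varphi_t$ is strictly monotone near its two sign changes. The rounds of the revolution with $\varphi_t>0$ therefore form an interval, whose angles run from $-\pi/3+o(1)$ to $\pi/3+o(1)$ modulo $2\pi$. Let $t_1$ be its first round. By (B.1), the comb plays $\mathbf e_0$ through round $t_1$, and $\tilde r_{t_1+1}=\varrho\,\mathbf e_0+u_{t_1}$ is strictly positive.

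From round $t_1$ on,

$$
\Delta u_t[j]=\eta(-\sin\vartheta_t+o(1))\qquad(j\ge1). \tag{B.8}
$$

By (2), $\rho_t^2$ grows by $O(\eta)$ during the revolution.

Let $t_2>t_1$ be the first round in which $p_t$ or $\tilde r_{t+1}$ has a zero coordinate. For rounds $t_1<t\le t_2$ of the revolution, (1) gives

$$
\tilde r_t[j]-\tilde r_t[0]=-\varrho+A_t+jD_t,\qquad A_t=\sum_{s=t_1}^{t-1}\varphi_s,\qquad D_t=\mu\sum_{s=t_1}^{t-1}\eta_s\varphi_s^2. \tag{B.9}
$$

In particular $x_t[j]$ is affine in $j\ge1$ before round $t_2$. These sums are Riemann sums, so

$$
\eta A_t=\Gamma(\vartheta_t)+o(1),\qquad D_t=\mu\int_{-\pi/3}^{\vartheta_t}(\cos s-\tfrac12)^2\,ds+o(1).
$$

*Time of return.* The left side of (B.9) is at least $-\rho_t$, so $A_t\ge-O(1)$. Since $\Gamma(\pi)<0$, round $t_2$ occurs within the revolution.

Let $p^\circ\in\{p_{t_2},\tilde r_{t_2+1}\}$ have a zero coordinate. It has the form

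$$
p^\circ=[\tilde r_{t_2}+u_s-c\mathbf 1]_+,\qquad s\in\{t_2-1,t_2\},\qquad c=O(1).
$$

Since $\max\Gamma<0.7$ and $\varrho\ge1/\eta$, coordinate $0$ is the largest entry inside the brackets. The tooth entries increase with $j$ in steps of size $O(1)$. Hence $p^\circ[1]=0$, and all teeth of $p^\circ$ and of $\tilde r_{t_2}$ are $O(1)$. Then $\tilde r_{t_2}[0]=\varrho+O(1)$, so (B.9) gives $A_{t_2}=O(1)$ and $\Gamma(\vartheta_{t_2})=o(1)$.

We next rule out $\varphi_s>0$. Since $\|p^\circ\|_2\ge\|\tilde r_{t_2}\|_2$,

$$
\langle p^\circ,u_s-c\mathbf 1\rangle=\langle p^\circ,p^\circ-\tilde r_{t_2}\rangle\ge0 .
$$

If $\varphi_s>0$, this gives $c\le\langle p^\circ,u_s\rangle/\|p^\circ\|_1=O(\eta)\varphi_s<u_s[1]$, contradicting $p^\circ[1]=0$. So $s$ comes after the interval on which $\varphi$ is positive. We conclude that $\vartheta_{t_2}=\vartheta^*+o(1)$.

*The window.* Consider the rounds $t_2-1\le t\le t_2+5$. The teeth of $\tilde r_t$ and $p_t$ are $O(1)$, so they have probability $O(\eta)$ under both $\tilde x_t$ and $x_t$. By (1) and (3), $\gamma_t$ and $c_t$ are $O(\eta)$. By (B.2), both $u_t[j]-c_t$ and $u_{t-1}[j]-\gamma_t$ then equal $-6D^*+o(1)$. They are negative and affine in $j\ge1$.

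Since $[[a]_++a']_+=[a+a']_+$ whenever $a'\le0$, we get

$$
p_t[j]=\big[\tilde r_{t_2-1}[j]-6D^*(t-t_2+2)+\epsilon_t(j)\big]_+ ,
$$

where $\epsilon_t(j)$ is affine in $j$ and $o(1)$. The entries $\tilde r_{t_2-1}[j]$ are $O(1)$ and affine in $j$, with slope $D^*+o(1)$. This is the stated form, with $\kappa=D^*/\varrho$ and $\ell_{t+1}-\ell_t=6+o(1)$.

Strict positivity of $p_{t_2-1}$ gives $\ell_{t_2-1}<1$. Since $p^\circ[1]=0$ and $g_{t_2}=o(1)$, we have $\ell_{t_2}\ge1-o(1)$, so $\ell_{t_2+5}\ge31-o(1)$. Both $p_{t_2+5}$ and $\tilde r_{t_2+6}$ are therefore multiples of $\mathbf e_0$. By (B.1), the comb stays at $\mathbf e_0$ for the rest of the revolution.

*The norm.* For $t_1<t<t_2$, Fact 1 gives $\sigma_t=\|g_t\|_2^2\ge\frac12(\Delta u_t[1])^2$. By (B.8), $\varrho^2$ grows during the revolution by at least

$$
\frac\eta2\Big(\int_{-\pi/3}^{\pi/3}\sin^2s\,ds-o(1)\Big)\ge0.3\,\eta\ge4\cdot19R^2\eta .
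$$

This preserves $\varrho\ge2\bar\rho$ and closes the induction.

Finally, in each revolution $\varrho^2$ grows by $O(\eta)$ while $\bar\rho^2$ grows by at least $R^2\eta$. Their initial ratio is bounded, so $\varrho=O(\bar\rho)$. Hence $\kappa\asymp\eta$. ∎

### B.5 The observer

The centered second difference of $j\mapsto[j-\ell]_+$ is $[1-|j-\ell|]_+$. By Lemma 4, $b_t=\kappa_t\psi(\ell_t)$ inside the windows, and $b_t=0$ elsewhere. The choice of $\psi$ has two consequences.

1. If $b_t>0$, then $\ell_t\in(1,6)\cup(16,21)$, so $\ell_{t+1}\in[6,13]\cup[21,28]$. Hence $b_t\le(1+o(1))\kappa$ and $b_{t+1}=-(2+o(1))\kappa$.
2. Every window contains a round with $b_t\ge(1-o(1))\kappa$. Indeed, the first value $\ell_t\ge2$ is at most $8+o(1)$. Either it lies in $[2,5]$, or $\ell_{t+2}$ is within $o(1)$ of $[17,20]$.

By (B.1), the observer stays at $\mathbf e_0$ until some round $t$ has $b_t>0$. It still plays $\mathbf e_0$ in that round, and then stores $(\rho_t,b_t)$. By (3), $0\le\gamma_{t+1}\le b_tx_{t+1}[1]$. Hence $b_t\le p_{t+1}[1]\le2b_t$, and

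$$
\frac{b_t}{\sqrt2\,\rho_{t+1}}\le x_{t+1}[1]\le\frac{2b_t}{\rho_{t+1}}=o(1).
$$

It follows that $c_{t+1}=o(\kappa)$. By the first consequence, $\tilde r_{t+2}[1]=[b_t+b_{t+1}-c_{t+1}]_+=0$, so the observer is back at $\mathbf e_0$.

Thus the observer uses action $1$ only in rounds when its utility is negative. Every round contributes nonnegatively to the regret against action $0$. By the second consequence, each revolution completed by time $T$ contributes at least $\kappa^2/\rho_{T+1}$.

Let $\Sigma_T$ be the sum of $\kappa^2$ over the completed revolutions. By (2), $\rho_{T+1}^2=O(K^2+\sum_{t\le T}b_t^2)=O(K^2+\Sigma_T)$. Therefore

$$
\operatorname{Reg}(T)\ge\frac{\Sigma_T}{O\big(\sqrt{K^2+\Sigma_T}\big)} .
$$

Now fix $K$ large enough for all the preceding estimates, under both initializations. A revolution has length of order $1/\eta$, so its $\kappa^2$ is comparable to the sum of $\eta_t^3$ over its rounds. By (B.7), $\Sigma_T\asymp\sum_{t\le T}(K^4+t)^{-3/4}\asymp T^{1/4}$ for all sufficiently large $T$. Hence $\operatorname{Reg}(T)\ge c\,T^{1/8}$. ∎
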